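# Near-minimax risk bounds for exponential weighting with a group-analysis prior at the threshold of integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exponential weighted aggregation (EWA) with a Student-type prior on groups of analysis coefficients. When the analysis operator is redundant, such a prior can be proper although none of its factors is integrable. We ask what the estimator does at the threshold of properness. For the image gradient cut into $k\times k$ blocks, we prove a sharp oracle inequality, valid for every design, in which the analysis coefficients are measured against the noise level rather than against the much smaller scale parameter of the prior. As a consequence, a Markov random field prior of range $k$, with no tuning to the image, denoises $p$-pixel images of bounded variation at the rate $p^{-1/2+O(1/\sqrt k)}$. For $k\asymp\ln^2p$, it attains the minimax rate $p^{-1/2}$ up to logarithms. No fixed exponent above the threshold comes close. The proof shows that, at the threshold, the local scale of the prior varies little over the image and yet can be deformed at a small entropy cost.

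**Key words:** exponential weighted aggregation, group-analysis sparsity, oracle inequality, bounded variation, Markov random field, reflection positivity

**AMS subject classifications.** 62G08, 62C20, 60K35

## 1. Introduction

### 1.1. Problem statement

We observe $Y=f+\xi\in\mathbb R^n$ with $\xi\sim\mathcal N(0,\sigma^2\mathbf I_n)$, and we approximate $f$ by $X\theta$ for a known nonzero design $X\in\mathbb R^{n\times p}$. The EWA estimator with prior $\pi$ and temperature $\beta$ is
$$\widehat f=\int X\theta\,\mu(d\theta),\qquad \mu(d\theta)\propto \exp\big(-\|Y-X\theta\|_2^2/\beta\big)\,\pi(d\theta).\tag{1.1}$$

Luu, Fadili and Chesneau [13] take a frame $D$, split $D^\top\theta$ into $L$ groups $\mathcal G_\ell$ of size $G$, and put a heavy-tailed weight on each group. A typical prior of this kind is
$$\pi(d\theta)\propto\prod_{\ell}\big(\tau^2+|\theta|_\ell^2\big)^{-c/2}\,d\theta,\qquad |\theta|_\ell=\big\|[D^\top\theta]_{\mathcal G_\ell}\big\|_2 .\tag{1.2}$$
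Their moment condition reads $c>G+2$, and they show that it is necessary when $D$ is invertible [13, Remark 4.4]. For a redundant frame, a dimension count only forces $c>p/L$, and $p/L<G$. This leaves a range of exponents with no counterpart for bases.

*What does EWA do at the bottom of this range?* We answer this question for the discrete gradient of an image, the main example of [13], with large square groups.

### 1.2. Overview of previous work

#### 1.2.1. Oracle inequalities for EWA

Sharp oracle inequalities for Student-type priors are due to Dalalyan and Tsybakov [6, 7]. Their extension to frames [13, Theorem 5.1] has two competing remainder terms. In denoising, and for fixed $G$, these are at least of order
$$\frac{\sigma^2}{p}\sum_\ell\ln\Big(1+\frac{|\theta|_\ell}{\tau}\Big)\qquad\text{and}\qquad\tau^2 .\tag{1.3}$$
The second term forces $\tau\ll\sigma$. The first then charges for coefficients that lie far below the noise level. For a smooth image and $\sigma=1$, one has $|\theta|_\ell\asymp p^{-1/2}$, and the sum of the two terms is at least of order $p^{-1/3}$.

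#### 1.2.2. Images of bounded variation

The minimax rate over bounded variation is $p^{-1/2}$ up to logarithms, and total variation minimization attains it [11, 19]. It is also accessible through wavelet sparsity [4].

Much less is known about averages under priors on the gradient. At vanishing temperature, EWA with a Laplace prior approaches the penalized estimator and inherits its bounds [5]. At Bayesian temperature, the one-dimensional total variation prior ceases to preserve edges as the mesh is refined [12]. This has motivated Cauchy difference priors [21] and spanning tree priors [8], which have mostly been studied numerically. We know of no published bound near $p^{-1/2}$ for a prior on the local gradient energy at a temperature of order $\sigma^2$.

#### 1.2.3. Gradient Gibbs measures

Several of our tools come from statistical mechanics.

- Gaussian mixture representations of gradient fields are used in [2, 20], and their convexity in logarithmic variables in [3]. These works assume that each factor is integrable.
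- Magazinov and Peled [15] combine chessboard estimates with log-concavity to bound fluctuations. We follow their strategy, but apply it to a hidden field.
- Our change of measure is of Mermin–Wagner type [17].

Two further ideas guided us. Scale-invariant "fishnet" integrals are argued in [1] to behave like hyperbolic sigma models, in which the local scale is itself a field. In image modelling, a field of local scales is put in by hand in [14].

### 1.3. Contributions

- We identify the threshold of properness, and show that the hidden local scale of the prior has small oscillation there (Theorem 4.1).
- Our main result is a sharp oracle inequality at the threshold (Theorem 5.1). Up to a factor $p^{O(1/\sqrt k)}$ and powers of $k$ and $\ln p$, the scale $\tau$ in the first term of (1.3) is replaced by the noise level, and the second term disappears.
- Up to the same factor, a single estimator is minimax on all analysis $\ell_a$-balls with $0<a\le1$ (Corollary 5.1). Proposition 5.1 checks that the choice of exponent is responsible for this.

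### 1.4. Paper organization

Sections 2 and 3 collect notation and known tools. Section 4 defines the prior and describes its structure. Section 5 states the risk bounds, and Section 6 discusses their limits. All proofs are in Section 7.

## 2. Notations and Preliminaries

We write $\|\cdot\|_n^2=\|\cdot\|_2^2/n$, and $|||X|||$ for the spectral norm. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

**Grids.** Let $k\ge100$ be an integer and $M\ge4$ a power of two. Set $N=kM$, $p=N^2$ and $L=M^2$, so that $p/L=k^2$. Pixels form the torus $\mathbb T=(\mathbb Z/N\mathbb Z)^2$, and groups are indexed by the coarse torus $\mathbb L=(\mathbb Z/M\mathbb Z)^2$. Both carry the nearest-neighbour graph distance.

For $t\in\mathbb R^{\mathbb L}$, let $\nabla_et$ be its increment along an edge $e$ of $\mathbb L$. Put $\|\nabla t\|_1=\sum_e|\nabla_et|$ and $\operatorname{osc}(t)=\max t-\min t$.

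**Atoms.** To each pixel $v$ we attach the three vectors
$$1_{v+(1,0)}-1_v,\qquad 1_{v+(0,1)}-1_v,\qquad 1_v/N .$$
Denote these $3p$ atoms by $d_i$, and the pixel of $d_i$ by $v(i)$. Then $\Delta_p=\sum_id_id_i^\top$ is the graph Laplacian plus $\mathbf I_p/p$. The dual atoms are $\psi_i=\Delta_p^{-1}d_i$. The following estimates are standard, and a short proof is given in Section 7.1.

**Lemma 2.1.** *For all $v,i,i'$,*
$$(\Delta_p^{-1})_{vv}\le C\ln p,\qquad\|\psi_i\|_2^2\le C\ln p,\qquad|\langle d_{i'},\psi_i\rangle|\le \frac{C}{(1+\operatorname{dist}(v(i),v(i')))^{2}} .$$

**Lemma 2.2** (Maurey's argument [16]). *Let $\Pr$ have a density proportional to $e^{-F}$ on $\mathbb R^L$. Suppose that $F(t)+F(t')-2F(\frac{t+t'}2)\ge\delta$ for all $t\in E$ and $t'\in E'$. Then $\Pr(E)\Pr(E')\le e^{-\delta}$.*

This is the Prékopa–Leindler inequality applied to $1_Ee^{-F}$, $1_{E'}e^{-F}$ and $e^{-F-\delta/2}$.

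Consider the reflections of $\mathbb L$ in horizontal or vertical lines through midpoints of edges. Each of them exchanges two halves of $\mathbb L$. A random field $t$ is *reflection positive* if, for each such reflection $\vartheta$, its law is $\vartheta$-invariant and $\mathbb E\{\Phi(t)\Phi(\vartheta t)\}\ge0$ for every bounded $\Phi$ depending on one half only.

**Lemma 2.3** (Chessboard estimate [10], [9, Chapter 10]). *Let $t$ be translation invariant and reflection positive. Tile $\mathbb L$ by $s\times s$ cells, where $2s$ divides $M$. Let $\Phi\ge0$ be a function of the values in a cell, invariant under the reflections of the cell, and let $\Phi_Q$ be its copy on the cell $Q$. Then, for every set $\mathcal S$ of cells,*
$$\mathbb E\prod_{Q\in\mathcal S}\Phi_Q\le\Big(\mathbb E\prod_{\text{all }Q}\Phi_Q\Big)^{|\mathcal S|s^2/L}.$$

## 3. A PAC-Bayesian oracle inequality

Our upper bounds start from the following result.

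**Theorem 3.1** ([6, 7]). *If $\beta\ge4\sigma^2$, then for every prior $\pi$ and every probability measure $\rho$ on $\mathbb R^p$,*
$$\mathbb E\|\widehat f-f\|_n^2\le\int\|X\theta-f\|_n^2\,\rho(d\theta)+\frac{\beta\,\mathrm{KL}(\rho,\pi)}n .$$

In [7, 13], $\rho$ is a truncated translate of $\pi$. We will also dilate $\pi$, by a factor that varies over the image.

## 4. EWA estimator

### 4.1. Choice of analysis operator

For $\ell\in\mathbb L$, let $B_\ell=k\ell+\{0,\dots,k\}^2$. Adjacent blocks share one side. The group $\mathcal G_\ell$ consists of all atoms supported in $B_\ell$, so that
$$|\theta|_\ell^2=\sum_{\text{edges }\{v,v'\}\subset B_\ell}(\theta_v-\theta_{v'})^2+\frac1p\sum_{v\in B_\ell}\theta_v^2 .$$
The small second sum pins the mean grey level.

The matrix $D$ lists the atoms group by group, so an atom appears at most four times. Thus $G=(k+1)(3k+1)$, and $D$ is a frame:
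$$\Delta_p\preceq DD^\top\preceq4\Delta_p\preceq36\,\mathbf I_p .\tag{4.1}$$

### 4.2. Choice of prior

With this operator, (1.2) is a Markov random field whose cliques are the blocks. We set
$$c_*=k^2+\frac3L .$$

**Proposition 4.1.** *The prior (1.2) is proper if and only if $c>k^2$. For $c=c_*$, it has a finite second moment.*

**Remark 4.1.** The exponent $c_*$ is about $G/3$, so the factors in (1.2) are far from integrable on $\mathbb R^G$. By Proposition 4.1, the prior nevertheless satisfies Assumptions (G.1)–(G.4) of [13], with growth function $1+x/\tau$. It corresponds to $\alpha=0$ and $R=\infty$ there.

### 4.3. The hidden scale field

The prior (1.2) is the $\theta$-marginal of the law on $\mathbb R^{\mathbb T}\times\mathbb R^{\mathbb L}$ with density proportional to
$$\prod_\ell\exp\Big(\frac c2t_\ell-\frac12e^{t_\ell}\big(\tau^2+|\theta|_\ell^2\big)\Big).\tag{4.2}$$
Let $A_t$ be the matrix of the quadratic form $\sum_\ell e^{t_\ell}|\theta|_\ell^2$. Given $t$, we have $\theta\sim\mathcal N(0,A_t^{-1})$. The density of $t$ is proportional to $e^{-F}$, where
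$$F(t)=H(t)-\frac{c-k^2}2\sum_\ell t_\ell+\frac{\tau^2}2\sum_\ell e^{t_\ell},\qquad H(t)=\frac12\ln\frac{\det A_t}{\det A_0}-\frac{k^2}2\sum_\ell t_\ell .\tag{4.3}$$
Since $p=k^2L$, the function $H$ is unchanged when a constant is added to $t$.

For an invertible operator, the $t_\ell$ would be independent. Here redundancy ties neighbouring scales together.

**Lemma 4.1.** *The function $H(t)-\frac k{24}\sum_e\ln\cosh(\nabla_et/2)$ is convex and non-negative. Moreover,*
$$\max\Big(0,\frac k{48}\|\nabla t\|_1-kL\Big)\le H(t)\le\frac p2\operatorname{osc}(t).\tag{4.4}$$

At $c=c_*$, the last two terms of $F$ do little more than fix a global scale. The coupling $H$ still keeps the local scales comparable over the whole image.

**Theorem 4.1.** *Let $c=c_*$. There is an absolute constant $C$ such that, with $K=Cp^{C/\sqrt k}$, the event*
$$\mathcal E=\big\{K^{-1}\le L\tau^2e^{t_\ell}\le K\ \text{ for all }\ell\big\}$$
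*has probability at least $1/2$.*

## 5. Oracle inequality at the threshold

**Theorem 5.1.** *Let $\beta\ge4\sigma^2$ and $\bar\sigma=\sqrt\beta/|||X|||$. Take the prior (1.2) with $c=c_*$ and any $0<\tau\le\bar\sigma/p$. Then, for every $f\in\mathbb R^n$,*
$$\mathbb E\|\widehat f-f\|_n^2\le\inf_{\theta\in\mathbb R^p}\Big\{\|X\theta-f\|_n^2+\frac{\beta\Lambda}n\sum_\ell\ln\Big(1+\frac{|\theta|_\ell}{\bar\sigma}\Big)\Big\}+\frac\beta n\Big(\Lambda+3\ln\frac{\bar\sigma}\tau\Big),$$
*where $\Lambda=Ck^5p^{C/\sqrt k}\ln^2p$ and $C$ is an absolute constant.*

**Remark 5.1.**

(i) The leading constant is one, and nothing is assumed on $X$. The parameter $\tau$ enters only through an additive logarithm.

(ii) The idea is to multiply a sample of the prior by a slowly varying factor $s_\ell$. The $\ell$-th factor of the density is then multiplied by about $s_\ell^{-c}$, and the volume element by $s_\ell^{k^2}$. At the threshold these cancel, so the measure $\rho$ in Theorem 3.1 can be given a different width at each location. Heuristically, a width $s$ costs $s^2+x^2/s^2$ at a pixel where the gradient is $x$, and the best $s$ gives $2|x|$.

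Consider now the sets $\Theta(a,R)=\{\theta:\sum_\ell|\theta|_\ell^a\le R\}$, which index the dictionary in [13].

**Corollary 5.1.** *Let $X=\mathbf I_p$, $\beta=4\sigma^2$, $c=c_*$ and $\tau=\sigma/p$. For all $a\in\,]0,1]$ and $\sigma^a\le R\le\sigma^aL$,*
$$\frac{R\sigma^{2-a}}{Cp}\le\inf_{\widetilde f}\sup_{f\in\Theta(a,R)}\mathbb E\|\widetilde f-f\|_n^2\le\sup_{f\in\Theta(a,R)}\mathbb E\|\widehat f-f\|_n^2\le\frac{C\Lambda}a\,\frac{R\sigma^{2-a}}p .$$

The estimator depends on neither $a$ nor $R$. The pixel averages of a function of bounded variation on the unit torus lie in $\Theta(1,R)$ with $R=O(\sqrt p)$. Hence, for every $\varepsilon>0$, some fixed block size gives the rate $p^{-1/2+\varepsilon}$ over bounded variation. If $k\asymp\ln^2p$, then $\Lambda=O(\ln^{12}p)$.

For comparison, no exponent that stays away from the threshold can do this, whether or not the factors are integrable.

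**Proposition 5.1.** *Let $X=\mathbf I_p$, and fix $k$, $c>k^2$ and $\beta/\sigma^2\ge4$. There is $\gamma>0$ such that, for all large $p$ and every $\tau>0$,*
$$\sup_{f\in\Theta(1,\sigma\sqrt p)}\mathbb E\|\widehat f-f\|_n^2\ge\gamma\,\sigma^2p^{-2/5}/\ln p .$$

## 6. Conclusion

Redundancy allows heavier tails than any basis does. For the block gradient, the heaviest of them make EWA spatially adaptive.

The result has limits. The constant in the exponent $C/\sqrt k$ is very large, so we prove nothing useful for small blocks, including the groups of size two in isotropic total variation. For exactly sparse $D^\top\theta$, the factor $\Lambda$ is a loss relative to the usual logarithmic remainder. We do not treat the Bayesian temperature $\beta=2\sigma^2$ or the cost of sampling from (1.1).

## 7. Proofs

### 7.1. Proofs of Section 2

**Proof of Lemma 2.1.** The heat kernel of $\mathbb Z^2$ is
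$$P_s(x)=(2\pi)^{-2}\int_{[-\pi,\pi]^2}\exp\Big(\mathrm i\langle x,\omega\rangle-s\sum_{j=1}^2(2-2\cos\omega_j)\Big)d\omega .$$
Shift each $\omega_j$ by $\pm\mathrm i/\sqrt{1+s}$. This shows that a finite difference of $P_s$ of order $r\le2$ is bounded by
$$C(1+s)^{-1-r/2}e^{-\|x\|_1/\sqrt{1+s}} .$$
Periodization replaces $\|x\|_1$ by the torus distance $d$ and multiplies the bound by $C(1+\sqrt{1+s}/N)^2$.

The kernel of $\Delta_p^{-1}$ is the integral of the periodized kernel against $e^{-s/N^2}ds$. Powers of $\sqrt{1+s}/N$ are absorbed by $e^{-s/(2N^2)}$. Taking $r=0$ gives the first claim.

Next, $\langle d_{i'},\psi_i\rangle$ is $N^{r-2}$ times a difference of order $r$ of this kernel, for some $r\le 2$. Its absolute value is therefore at most
$$C\int_1^\infty s^{-2}e^{-d/\sqrt s}ds\le C(1+d)^{-2}.$$

Finally, $\sum_i\|\psi_i\|_2^2=\operatorname{tr}\Delta_p^{-1}\le Cp\ln p$, and each $\psi_i$ has $p$ translates in this sum. □

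### 7.2. Proofs of Section 4

**Proof of Lemma 4.1.** Fix $t,h\in\mathbb R^{\mathbb L}$. Let $\Omega$ and $\hat h$ be the diagonal matrices, indexed by the columns of $D$, that equal $e^{t_\ell}$ and $h_\ell$ on $\mathcal G_\ell$. Then $A_t=D\Omega D^\top$. Let $P$ be the orthogonal projector onto the range of $\Omega^{1/2}D^\top$. Differentiating twice in the direction $h$ gives
$$2\,\partial_h^2H(t)=\operatorname{tr}(P\hat h^2)-\operatorname{tr}(P\hat hP\hat h)=\|(\mathbf I-P)\hat hP\|_{\mathrm F}^2 .\tag{7.1}$$

Let $e=\{\ell,\ell'\}$ be an edge of $\mathbb L$, and put $\omega=e^{t_\ell}$, $\omega'=e^{t_{\ell'}}$. Let $v$ be a pixel of the common side of $B_\ell$ and $B_{\ell'}$, other than a corner. We attach two unit vectors to $v$.

The first is $x_v=\Omega^{1/2}D^\top1_v/\sqrt{(A_t)_{vv}}$. It lies in the range of $P$, and $(A_t)_{vv}\le4(\omega+\omega')$.

For the second, take an edge of the common side that contains $v$. It gives two equal columns of $D$, with indices $j\in\mathcal G_\ell$ and $j'\in\mathcal G_{\ell'}$. Hence
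$$y_v=\frac{\sqrt{\omega'}\,1_j-\sqrt\omega\,1_{j'}}{\sqrt{\omega+\omega'}}$$
lies in the kernel of $P$. These vectors satisfy
$$\langle y_v,\hat hx_v\rangle^2\ge\frac{\omega\omega'}{4(\omega+\omega')^2}(\nabla_eh)^2=\frac{(\nabla_eh)^2}{16\cosh^2(\nabla_et/2)} .$$

On each side, keep the pixels at odd positions in $\{1,\dots,k-1\}$. There are at least $k/3$ of them. No two kept pixels are adjacent, so the corresponding $x_v$ are orthonormal. By (7.1),
$$\partial_h^2H(t)\ge\frac12\sum_v\langle y_v,\hat hx_v\rangle^2\ge\frac k{24}\sum_e\frac{(\nabla_eh)^2}{4\cosh^2(\nabla_et/2)} .$$
This is the asserted convexity.

The convex function in the statement is translation invariant and vanishes on constants. Averaging $t$ over translations and using Jensen's inequality shows that it is non-negative.

The lower bound in (4.4) follows from $\ln\cosh(x/2)\ge|x|/2-\ln2$, since $\mathbb L$ has $2L$ edges. The upper bound follows from $A_t\preceq e^{\max t}A_0$. □

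**Proof of Proposition 4.1.** If $c\le k^2$, the function in (1.2) is at least a constant times $(1+\|\theta\|_2)^{-p}$, so it is not integrable. If $c>k^2$, then $e^{-F}$ is integrable because $H\ge0$.

Let $c=c_*$. Change variables to $\phi=(t_\ell-t_0)_\ell$ and $Z=\tau^2\sum_\ell e^{t_\ell}$, so that $dt=d\phi\,dZ/Z$. By (4.3), $Z$ has the $\chi_3^2$ law and is independent of $\phi$. The density of $\phi$ is proportional to
$$e^{-H(\phi)}V(\phi),\qquad V(\phi)=\Big(\frac1L\sum_\ell e^{\phi_\ell-\bar\phi}\Big)^{-3/2}\in\big[e^{-\frac32\operatorname{osc}(\phi)},1\big],$$
where $\bar\phi$ is the average of $\phi$.

Integrating over the cube $|\phi_\ell|\le1/k$ and using (4.4), we get
$$\int e^{-H}V\ge(2/k)^{L-1}e^{-kL-1}.$$
Using (4.4) again and keeping only the edges of a spanning tree, we get
$$\int e^{\frac k{96}\|\nabla\phi\|_1}e^{-H}V\le e^{kL}\int e^{-\frac k{96}\|\nabla\phi\|_1}d\phi\le e^{kL}(192/k)^{L-1}.$$
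Therefore
$$\mathbb E\exp\Big(\frac k{96}\|\nabla t\|_1\Big)\le e^{3kL}.\tag{7.2}$$

Now $\max_\ell e^{-t_\ell}\le\tau^2LZ^{-1}e^{\|\nabla\phi\|_1}$. This has a finite mean, since $k\ge96$ and $\mathbb EZ^{-1}=1$. Hence $\mathbb E\|\theta\|_2^2=\mathbb E\operatorname{tr}A_t^{-1}<\infty$. □

**Proof of Theorem 4.1.**

*Step 1: local exponential moments.* The law of $t$ is invariant under the translations and reflections of $\mathbb L$. A reflection through midpoints of edges of $\mathbb L$ comes from a reflection of $\mathbb T$ that fixes two lines made of block sides. By (4.2), given $\theta$ on these lines, the two halves are independent and their laws are mirror images. So $t$ is reflection positive. This holds for every $c>k^2$.

Apply Lemma 2.3 with $s=2$ and $\Phi_Q=\exp(\frac k{96}\sum_{e\subset Q}|\nabla_et|)$. By (7.2),
$$\mathbb E\prod_{Q\in\mathcal S}\Phi_Q\le e^{12k|\mathcal S|}.$$
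Every edge lies inside a cell of this tiling or of its translate by $(1,1)$. The Cauchy–Schwarz inequality then gives, for every set $S$ of edges,
$$\mathbb E\exp\Big(\frac k{192}\sum_{e\in S}|\nabla_et|\Big)\le e^{6k|S|}.\tag{7.3}$$

*Step 2: a typical set.* Let $m=\lceil\ln p/\sqrt k\rceil$ and $C_0=8\cdot192$. Call a set of edges a *chain* if it is a simple path, or if its dual edges form a simple cycle. Let $\mathcal T$ be the set of $t$ such that
$$\sum_{e\in S}|\nabla_et|\le C_0\max(|S|,m)\quad\text{for every chain }S.$$
There are at most $2L4^j$ chains with $j$ edges. By (7.3), each violates this bound with probability at most $e^{-kj-km}$. Since $km\ge\ln p$, we obtain $\Pr(\mathcal T)\ge0.9$.

*Step 3: convexity between typical configurations.* We claim that there is an absolute constant $C_1>4C_0$ with the following property. If $t,t'\in\mathcal T$, and $h=t'-t$ satisfies $h_x-h_y\ge C_1m$ for some $x,y\in\mathbb L$, then
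$$F(t)+F(t')-2F\big(\tfrac{t+t'}2\big)\ge3\ln p .\tag{7.4}$$

Call an edge $e$ *good* if $|\nabla_et|+|\nabla_et'|\le4C_0$. In a chain with at least $m$ edges, at least half of the edges are good.

On a ball of radius $m$, the function $h$ differs from its value at the centre by at most $2C_0m$. Fix a level $z$ strictly between $h_y+2C_0m$ and $h_x-2C_0m$. The set $U=\{h>z\}$ contains the ball of radius $m$ around $x$ and misses the one around $y$. In particular, $m<\operatorname{dist}(x,y)\le M$.

We show that the edge boundary of $U$ contains a chain with $j\ge m$ edges, all within distance $j$ of $\{x,y\}$. The dual of this boundary is an edge-disjoint union of simple cycles.

- If one of these cycles has length $j\ge M$, it will do, because $\mathbb L$ has diameter $M$.
- Otherwise, every cycle is contractible and encloses a set whose diameter is at most its length. Modulo 2, the indicators of these sets add up to $1_U$ plus a constant. So one of the sets contains exactly one of $x,y$. Its cycle cuts no edge inside the ball around that point, so the set contains the whole ball. This cycle will do.

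Put $\lambda_e=(1+\operatorname{dist}(e,\{x,y\}))^{-1}$, so that $\sum_e\lambda_e^2\le C\ln p$. The good edges in the boundary of $U$ have total weight at least $\frac{j/2}{1+j}\ge\frac14$. Integrating over $z$ gives
$$\sum_{e\text{ good}}\lambda_e|\nabla_eh|\ge(C_1-4C_0)m/4 .$$

By Lemma 4.1, $F(t)-\frac k{24}\sum_e\ln\cosh(\nabla_et/2)$ is convex. The function $\ln\cosh(\cdot/2)$ is convex on $\mathbb R$ and strongly convex on $[-4C_0,4C_0]$. With the Cauchy–Schwarz inequality, the left side of (7.4) is therefore at least
$$\frac kC\sum_{e\text{ good}}(\nabla_eh)^2\ge\frac{(C_1-4C_0)^2km^2}{C\ln p},$$
where $C$ does not depend on $C_1$. Since $km^2\ge\ln^2p$, a large enough $C_1$ gives (7.4).

*Step 4: conclusion.* Fix $x\ne y$ and set
$$E=\mathcal T\cap\{t_x\le t_y\},\qquad E'=\mathcal T\cap\{t_x-t_y\ge C_1m\}.$$
The symmetry $\ell\mapsto x+y-\ell$ gives $\Pr(t_x\le t_y)\ge1/2$, so $\Pr(E)\ge0.4$. Lemma 2.2 and (7.4) yield $\Pr(E')\le2.5\,p^{-3}$. A union bound over $x,y$ shows that $\operatorname{osc}(t)\le C_1m$ with probability at least $0.8$.

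Independently, $1\le Z\le8$ with probability at least $3/4$. When both events occur, $\mathcal E$ holds with $K=8e^{C_1m}\le Cp^{C/\sqrt k}$. □

### 7.3. Proofs of Section 5

#### 7.3.1. Proof of Theorem 5.1

Let $\mathcal J=\{(1,0),(0,1),(1,1)\}$. A *bandwidth map* is a vector $w\in[1,M]^{\mathbb L}$ such that $|w_\ell-w_{\ell+j}|\le1$ for all $\ell$ and all $j\in\mathcal J$. For $u\in\mathbb R^p$, define
$$\mathcal C(u,w)=1+\sum_\ell\Big(w_\ell^{-2}+\ln\big(1+w_\ell^2|u|_\ell^2\big)\Big).$$

**Lemma 7.1.** *Let $c=c_*$ and $\tau\le1/p$. For every $u$ and every bandwidth map $w$, there is a probability measure $\rho_{u,w}$ with mean $u$ such that*
$$\int\|\theta-u\|_2^2\,\rho_{u,w}(d\theta)+\mathrm{KL}(\rho_{u,w},\pi)\le3\ln\frac1\tau+Ck^3K^2\ln p\;\mathcal C(u,w).$$

**Lemma 7.2.** *Let $\theta^*\in\mathbb R^p$ and $T=\sum_\ell\ln(1+|\theta^*|_\ell)$. There are a random image $u$ and a random bandwidth map $w$, taking finitely many values, such that $\mathbb Eu=\theta^*$ and*
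$$\mathbb E\big\{\|u-\theta^*\|_2^2+\mathcal C(u,w)\big\}\le Ck^2(1+T)\ln p .$$

We first deduce the theorem. Replacing $(\theta,\tau,X)$ by $(\theta/\bar\sigma,\tau/\bar\sigma,\bar\sigma X)$, we may assume that $\bar\sigma=1$. Then $|||X|||^2=\beta$.

Fix $\theta^*$, take $(u,w)$ from Lemma 7.2, and let $\rho=\mathbb E\rho_{u,w}$. This measure has mean $\theta^*$, so
$$\int\|X\theta-f\|_2^2\,d\rho\le\|X\theta^*-f\|_2^2+\beta\,\mathbb E\Big\{\|u-\theta^*\|_2^2+\int\|\theta-u\|_2^2\,d\rho_{u,w}\Big\}.$$
By convexity, $\mathrm{KL}(\rho,\pi)\le\mathbb E\,\mathrm{KL}(\rho_{u,w},\pi)$. Theorem 3.1 and the two lemmas give
$$n\,\mathbb E\|\widehat f-f\|_n^2\le\|X\theta^*-f\|_2^2+3\beta\ln\frac1\tau+C\beta k^5K^2(1+T)\ln^2p .$$
This is the claim. □

**Proof of Lemma 7.1.**

*Step 1: the reference field.* Consider (4.2) with $\tau$ replaced by $\tau_0=L^{-1/2}$. Let $\eta$ have the conditional law of $\theta$ given $\mathcal E$ in this model. By Theorem 4.1, its density is at most twice that of the prior with scale $\tau_0$. Its law is invariant under $\eta\mapsto-\eta$ and under translations by $k\mathbb Z^2$.

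Given $t$, the field $\eta$ is centred Gaussian. By (4.1), its covariance lies between $(36K)^{-1}\mathbf I_p$ and $K\Delta_p^{-1}$. Considering five disjoint edges of $B_\ell$, we see that $|\eta|_\ell^2$ stochastically dominates $\chi^2_5/(18K)$. Together with Lemma 2.1, this gives
$$\mathbb E\eta_v^4\le CK^2\ln^2p,\qquad\mathbb E|\eta|_\ell^{-4}\le CK^2 .\tag{7.5}$$

*Step 2: the change of measure.* Assign the pixel $v$ to the block $\ell(v)=\lfloor v/k\rfloor$. Each block receives exactly $k^2$ pixels. Put $\tilde\eta_v=\eta_v/w_{\ell(v)}$, and let $\rho_{u,w}$ be the law of $u+\tilde\eta$. Its mean is $u$, and
$$\mathbb E\|\tilde\eta\|_2^2\le Ck^2K\ln p\sum_\ell w_\ell^{-2}.$$

The normalizing constant of (1.2) is proportional to $\tau^{p-cL}=\tau^{-3}$. For a fixed $c>k^2$, this exponent would be of order $L$. A change of variables gives
$$\mathrm{KL}(\rho_{u,w},\pi)\le\ln2+3\ln\frac{\tau_0}\tau+k^2\sum_\ell\ln w_\ell+\frac c2\sum_\ell\mathbb E\ln\frac{\tau^2+|u+\tilde\eta|_\ell^2}{\tau_0^2+|\eta|_\ell^2}.$$

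By the symmetry $\eta\mapsto-\eta$ and the concavity of the logarithm, we may replace $|u+\tilde\eta|_\ell^2$ by $|u|_\ell^2+|\tilde\eta|_\ell^2$. Since $k^2\le c$, $w_\ell\ge1$ and $\tau_0\le1$, we obtain
$$\mathrm{KL}(\rho_{u,w},\pi)\le\ln2+3\ln\frac1\tau+\frac c2\sum_\ell\mathbb E\ln(\zeta_\ell+\alpha_\ell),\tag{7.6}$$
where
$$\zeta_\ell=\frac{w_\ell^2|\tilde\eta|_\ell^2}{|\eta|_\ell^2},\qquad\alpha_\ell=\frac{w_\ell^2(\tau^2+|u|_\ell^2)}{|\eta|_\ell^2}.$$
We separate these two quantities with the inequality
$$\ln(\zeta+\alpha)\le\ln(1+\alpha)+\frac{\zeta-1}{1+\alpha}\le2\ln(1+\alpha)+\zeta-1,\qquad\zeta,\alpha\ge0 .\tag{7.7}$$

*Step 3: the cost of translating.* We have $\sum_\ell w_\ell^2\tau^2\le L^2\tau^2\le1$. Jensen's inequality and (7.5) give
$$\sum_\ell\mathbb E\ln(1+\alpha_\ell)\le\sum_\ell\ln\big(1+CKw_\ell^2(\tau^2+|u|_\ell^2)\big)\le CK\,\mathcal C(u,w).\tag{7.8}$$

*Step 4: the cost of dilating.* Let $\eta^{\ell}$ equal $\eta$ on the pixels assigned to $\ell$, and zero elsewhere. Put $\delta_{\ell,j}=w_\ell/w_{\ell+j}-1$. Then $\delta_{\ell,j}\ge-1/2$ and $|\delta_{\ell,j}|\le1/w_{\ell+j}$. On $B_\ell$,
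$$w_\ell\tilde\eta=\eta+\sum_{j\in\mathcal J}\delta_{\ell,j}\,\eta^{\ell+j}.$$

At most $k$ pixels of $B_\ell$ are assigned to $\ell+j$. Hence (7.5) and the Cauchy–Schwarz inequality give
$$\mathbb E\frac{|\eta^{\ell+j}|_\ell^2}{|\eta|_\ell^2}\le\Gamma,\qquad\text{where }\Gamma=CkK^2\ln p\ge1 .$$
Let $\langle\cdot,\cdot\rangle_\ell$ be the bilinear form associated with $|\cdot|_\ell^2$. Expanding the square,
$$\mathbb E\zeta_\ell-1\le\sum_{j\in\mathcal J}\big(\gamma_j\delta_{\ell,j}+3\Gamma\delta_{\ell,j}^2\big),\qquad\gamma_j=2\,\mathbb E\frac{\langle\eta,\eta^{\ell+j}\rangle_\ell}{|\eta|_\ell^2}.$$
We have $|\gamma_j|\le2\Gamma$. By translation invariance, $\gamma_j$ does not depend on $\ell$.

The linear terms therefore cancel to first order. Indeed, $\sum_\ell\ln(1+\delta_{\ell,j})=0$, so
$$0\le\sum_\ell\delta_{\ell,j}=\sum_\ell\big(\delta_{\ell,j}-\ln(1+\delta_{\ell,j})\big)\le2\sum_\ell\delta_{\ell,j}^2 .$$
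It follows that $\sum_\ell(\mathbb E\zeta_\ell-1)\le C\Gamma\sum_\ell w_\ell^{-2}$. Combining this with (7.6)–(7.8) and $c\le2k^2$ proves the lemma. □

**Proof of Lemma 7.2.** Put $T'=\sum_i\ln(1+|\langle d_i,\theta^*\rangle|)$. Then $T'\le GT\le Ck^2T$.

*Step 1: rounding.* Let $\theta'_v=\lfloor\theta^*_v+\upsilon\rfloor$, with a single $\upsilon$ uniform on $[0,1[$. For each $i$, the variable $\langle d_i,\theta'\rangle$ has mean $\langle d_i,\theta^*\rangle$ and does not change sign. Thus $\mathbb E|\langle d_i,\theta'\rangle|=|\langle d_i,\theta^*\rangle|$, and by Jensen's inequality,
$$\mathbb E\sum_i\ln\big(1+|\langle d_i,\theta'\rangle|\big)\le T'.\tag{7.9}$$
Call an edge of $\mathbb T$ a *jump* if $\theta'$ differs at its endpoints. Since $\theta'$ is integer valued, the expected number of jumps is at most $T'/\ln2$.

The residual coefficients $b_i=\langle d_i,\theta^*-\theta'\rangle$ lie in $[-1,1]$ and satisfy $\mathbb E|b_i|\le2|\langle d_i,\theta^*\rangle|$. Hence $\sum_i\mathbb E|b_i|\le3T'$.

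*Step 2: sampling the residual.* We use Maurey's empirical method [18]. Given $\upsilon$, let the $\epsilon_i$ be independent, equal to $\operatorname{sgn}(b_i)$ with probability $|b_i|$ and to $0$ otherwise. Set
$$u=\theta'+\sum_i\epsilon_i\psi_i .$$
Since $\sum_ib_i\psi_i=\theta^*-\theta'$, we have $\mathbb E\{u\mid\upsilon\}=\theta^*$. By Lemma 2.1, $\mathbb E\|u-\theta^*\|_2^2\le CT'\ln p$.

*Step 3: the bandwidth.* List, with multiplicity, the endpoints of the jumps and the pixels $v(i)$ with $\epsilon_i\neq0$. Call this list $y_1,\dots,y_J$, so that $\mathbb EJ\le CT'$. Define
$$\Phi(v)=\sum_{r=1}^J\big(1+\operatorname{dist}(v,y_r)\big)^{-2}.$$
Summing over $v$, and using Lemma 2.1 for the second bound, we have
$$\mathbb E\sum_v\Phi(v)\le CT'\ln p,\qquad|\langle d_i,u-\theta'\rangle|\le C\Phi(v(i)).\tag{7.10}$$
With the convention $0^{-1/2}=\infty$, put
$$W(v)=\max\Big\{1,\ \min\big(\Phi(v)^{-1/2},\ (|\theta'_v|/N)^{-1/2},\ N\big)\Big\}.$$

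The function $W$ changes by at most one along each edge. On a jump, it equals one at both ends. On any other edge, the second entry of the minimum is constant. The first entry changes by at most one, because the partial derivatives of $x\mapsto(\sum_rx_r^{-2})^{-1/2}$ are positive with sum at most one.

Consequently $w_\ell=1+W(k\ell)/(2k)$ is a bandwidth map, and
$$\frac{W(v)}{2k}\le w_\ell\le3W(v)\qquad\text{for }v\in B_\ell .\tag{7.11}$$

*Step 4: the cost.* By (7.11),
$$\sum_\ell w_\ell^{-2}\le4\sum_vW(v)^{-2}\le4\sum_v\Big(\Phi(v)+\min\big(1,|\theta'_v|/N\big)+N^{-2}\Big).$$
By (7.9) and (7.10), the mean of the right side is at most $C(1+T')\ln p$.

For each $i$, the bound $W(v(i))\le\max(1,x^{-1/2})$ holds for both $x=\Phi(v(i))$ and $x=|\langle d_i,\theta'\rangle|$. It implies $\ln(1+W(v(i))^2x^2)\le2\ln(1+x)$. With (7.10), we deduce
$$\ln\big(1+9W(v(i))^2\langle d_i,u\rangle^2\big)\le C\Big(\Phi(v(i))+\ln\big(1+|\langle d_i,\theta'\rangle|\big)\Big).$$

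By (7.11), $\ln(1+w_\ell^2|u|_\ell^2)$ is at most the sum of the left side over the atoms of $\mathcal G_\ell$. Each atom lies in at most four groups. Summing over $\ell$ and using (7.9) and (7.10) completes the proof. □

#### 7.3.2. Proofs of Corollary 5.1 and Proposition 5.1

**Proof of Corollary 5.1.** The upper bound follows from Theorem 5.1 with $\theta=f$, since $\ln(1+x)\le x^a/a$.

For the lower bound, choose one interior pixel in each of $\lfloor R\sigma^{-a}\rfloor$ blocks. All images equal to $\pm\sigma/3$ on these pixels and to zero elsewhere belong to $\Theta(a,R)$. Under the uniform prior on these images, each chosen pixel has Bayes risk at least $\sigma^2/C$. □

**Proof of Proposition 5.1.** Take $\sigma=1$. In this proof, constants may depend on $k$, $c$ and $\beta$. We have $\widehat f=\nabla\Psi(Y)$, where
$$\Psi(y)=\frac\beta2\ln\int e^{(2\langle y,\theta\rangle-\|\theta\|_2^2)/\beta}\,\pi(d\theta)$$
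is convex and even. Let $\tau_*^2=\gamma_0p^{-2/5}/\ln p$, with $\gamma_0$ small.

*Case $\tau\ge\tau_*$.* The Hessian of $-\ln\pi$ is at most $c\tau^{-2}DD^\top$. The Cramér–Rao inequality for $\mu$ and (4.1) give
$$\nabla^2\Psi=\frac2\beta\operatorname{Cov}_\mu(\theta)\succeq\big(\mathbf I_p+2\beta c\tau^{-2}\Delta_p\big)^{-1}.$$
Let $P$ project onto the eigenvectors of $\Delta_p$ with eigenvalue at most $\tau_*^2$. Its rank $r$ is at least $p\tau_*^2/C$. At $f=0$, Stein's identity gives
$$\mathbb E\langle\widehat f,P\xi\rangle=\mathbb E\operatorname{tr}\big(P\nabla^2\Psi(\xi)\big)\ge r/C .$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat f\|_2^2\ge r/C^2$, which suffices.

*Case $\tau<\tau_*$.* Tile $\mathbb L$ by $s\times s$ cells, where $s$ is a fixed power of two with $s^{-2}<(c-k^2)/2$. Let $r_Q=\max_{\ell\in Q}e^{-t_\ell}$. Then
$$\ln r_Q\le-s^{-2}\sum_{\ell\in Q}t_\ell+\sum_{e\subset Q}|\nabla_et| .$$
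For $\tau=1$, (4.3) and (4.4) give $\int e^{-F}\prod_Qr_Q\le C^L$. Integrating over $[0,1]^L$ gives $\int e^{-F}\ge C^{-L}$. By Lemma 2.3 and scaling, for every $\tau$ and every set $\mathcal S$ of cells,
$$\mathbb E\prod_{Q\in\mathcal S}r_Q\le(C\tau^2)^{|\mathcal S|}.\tag{7.12}$$

With $\Omega$ as in the proof of Lemma 4.1 and $\widetilde D=(DD^\top)^{-1}D$, we have $A_t^{-1}\preceq\widetilde D\Omega^{-1}\widetilde D^\top$. Jensen's inequality, (7.12) and Lemma 2.1 then give
$$-\Psi(0)\le\tfrac12\mathbb E\operatorname{tr}A_t^{-1}\le C\tau^2p\ln p .$$

Let $q=\lfloor p^{1/5}\rfloor$. Take $\lfloor\gamma_1p^{2/5}\rfloor$ disjoint squares of side $2q$. Let $f$ equal $q^{-1/2}$ on their left halves, $-q^{-1/2}$ on their right halves, and zero elsewhere. For small $\gamma_1$, we have $f\in\Theta(1,\sqrt p)$ and $\|f\|_2^2\asymp p^{3/5}$.

Apply Jensen's inequality in $\xi$, use $\beta\ge4$, and integrate over $\theta$ given $t$. This yields
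$$\mathbb E\Psi(\xi+2f)\le\frac\beta2\ln\mathbb E\,e^{8\mathcal Q(t)/\beta^2},\qquad\mathcal Q(t)=\sup_\theta\Big\{2\langle f,\theta\rangle-\theta^\top A_t\theta-\frac{\|\theta\|_2^2}\beta\Big\}.$$

Keep in $A_t$ only the horizontal edges inside the squares. The supremum then splits over the rows of the squares. On each row, $f$ has sum zero, squared norm $2$, and partial sums at most $\sqrt q$. By summation by parts, a row contributes at most $\min(2\beta,\ q\sum_vr_{Q(v)})$, where $v$ runs over the row and $Q(v)$ is the cell containing $\ell(v)$. Hence
$$\mathcal Q(t)\le C\sum_{Q\in\mathcal S}\min(1,qr_Q),$$
where $\mathcal S=\{Q(v):f_v\neq0\}$ has at most $q\|f\|_2^2$ elements. Thus $e^{8\mathcal Q(t)/\beta^2}\le\prod_{Q\in\mathcal S}(1+Cqr_Q)$. Expanding the product and applying (7.12), we get
$$\mathbb E\Psi(\xi+2f)\le Cq^2\tau^2\|f\|_2^2 .$$

Since $\Psi$ is convex and minimal at zero,
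$$\mathbb E\langle\widehat f,f\rangle\le\mathbb E\Psi(\xi+2f)-\Psi(0)\le C\tau_*^2\big(q^2\|f\|_2^2+p\ln p\big)\le\tfrac12\|f\|_2^2$$
when $\gamma_0$ is small enough. Therefore $\mathbb E\|\widehat f-f\|_2^2\ge\|f\|_2^2/4$, which suffices. □
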